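# Estimated $L^1$ Error of a Kernel Estimator: An Elementary Proof of Relative Stability for Geometrically Ergodic Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu (1994) estimated the $L^1$ error of a kernel estimator built from a Markov sampler, and stated that the ratio of the estimated to the true error tends to 1 almost surely. We give a short proof for stationary, geometrically ergodic samplers, under a centering identity and moment conditions on the estimator of the normalization constant. Its tools are the Markov property and two standard inequalities for independent variables. It needs no limit theorem for U-statistics and no smoothness of the target. The centering identity is used tacitly in the original proof and cannot be omitted. Our moment conditions are weaker than those used there. For an almost everywhere positive target, centering is automatic and one moment of order greater than $5/3$ suffices.

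KEY WORDS: Bounded differences; Markov bridge; Normalization constant; Symmetrization.

## 1 INTRODUCTION

Suppose a Markov sampler has target density $\pi=\theta g$, where $g$ is known and the constant $\theta$ is not. Yu (1994) proposed to estimate $\theta$ by a U-statistic $\hat\theta_n$ and to monitor the $L^1$ distance between $\hat\theta_ng$ and a kernel estimator of $\pi$. Cowles and Carlin (1996) review diagnostics of this kind. Yu's main result, Theorem 4 of that paper, says that this observable distance is almost surely asymptotic to the true $L^1$ error.

The result follows once the error of $\hat\theta_n$ is shown to be negligible beside that of the kernel estimator. Yu treats the first by the central limit theorem of Yoshihara (1976) for U-statistics of mixing sequences. The second is treated by a Taylor expansion of the bias, a blocking lemma from Yu (1993), and the martingale argument of Devroye (1988). We know of no later proof. This route leaves two gaps: a central limit theorem does not give an almost sure rate, and the leading bias term can vanish, as it does for higher order kernels.

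We keep Yu's reduction and prove its ingredients directly from two observations. First, the terms of $\hat\theta_n$ with a given long lag split into a few nearly iid sums. This replaces the theory of dependent U-statistics, including the Hoeffding decomposition. Second, once the chain is fixed at regularly spaced times, the stretches between those times are independent. Short stretches give concentration of the $L^1$ error, and resampling long stretches bounds its mean from below, whatever the bias.

Several of the devices are borrowed. Splitting a U-statistic into sums of independent terms goes back to Hoeffding (1963), and doing so by coloring to Janson (2004). For iid data, concentration of the $L^1$ error is due to Devroye (1988), and lower bounds by symmetrization appear in Devroye and Györfi (1985). That too few narrow bumps cannot approximate a density underlies the necessary bandwidth condition in Devroye (1983). Dedecker and Gouëzel (2015) prove a sharper concentration inequality for geometrically ergodic chains, using splitting and coupling. Dehling and Sharipov (2009) and Giraudo (2023) give strong laws with rates for U-statistics under more general mixing conditions. We use none of these results for dependent data.

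Section 2 states the results. Section 3, which the main proof does not use, examines the hypotheses. It shows that the theorem as originally printed fails without the centering identity, and explains why moments of order below 2 must be allowed. Section 4 comments on scope, and the appendix contains the proofs.

## 2 RELATIVE STABILITY OF THE ESTIMATED $L^1$ ERROR

Let $X_0,X_1,\dots$ be a Markov chain in $R^d$ with invariant density $\pi=\theta g$, and write $P_\pi(S)=\int_S\pi$. As in Yu (1994), the chain is stationary and satisfies the following condition.

**Assumption GE** There are $\rho\in(0,1)$ and a function $M$ with $E_\pi M<\infty$ such that
$$\sup_S|P(X_n\in S\mid X_0=x)-P_\pi(S)|\le M(x)\rho^n\quad\text{for all }x\text{ and }n.$$

We need only its consequence
$$\beta(n):=E\sup_S|P(X_n\in S\mid X_0)-P_\pi(S)|=O(\rho^n).$$

Let $h(x)=K(|x|)$ be bounded and integrable, with $\int h=1$. It may take negative values. Put $\kappa=\int|h|$ and $h_b(x)=b^{-d}h(x/b)$. Fix $B,\sigma>0$, let $b_n=Bn^{-1/(d+4)}$, and define
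$$H(x,y)=\frac{h_\sigma(x-y)}2\Big(\frac1{g(x)}+\frac1{g(y)}\Big).$$
Yu's estimators are
$$\hat\pi_n(x)=\frac1n\sum_{i=1}^nh_{b_n}(x-X_i),\qquad \hat\theta_n=\binom n2^{-1}\sum_{1\le i<j\le n}H(X_i,X_j).$$
The true and estimated errors on a measurable set $A$ are
$$I_n=\int_A|\hat\pi_n-\pi|,\qquad \hat I_n=\int_A|\hat\pi_n-\hat\theta_ng|.$$

Throughout, $X$ and $Y$ denote independent variables with density $\pi$.

**Assumption H**

- (H1) $EH(X,Y)=\theta$.
- (H2) $E|H(X,Y)|^p<\infty$ for some $p>(d+4)/(d+2)$.
- (H3) $\sup_{j\ge1}E|H(X_0,X_j)|^{2/3}<\infty$.

Mixing enters only through the following standard lemma.

**Lemma 1** Let $t_0<\dots<t_k$, let $\xi_0,\dots,\xi_k$ be iid with density $\pi$, and let $F$ be measurable with values in $[0,1]$. Then
$$|EF(X_{t_0},\dots,X_{t_k})-EF(\xi_0,\dots,\xi_k)|\le\sum_{j=1}^k\beta(t_j-t_{j-1}).$$

**Theorem 2 (Size of the True Error)** Under Assumption GE, if $P_\pi(A)>0$, then
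$$I_n-EI_n=O(n^{-1/2}\log^2n)\ \text{ a.s.},\qquad \liminf_{n\to\infty}n^{2/(d+4)}EI_n>0.$$

**Theorem 3 (Rate of the Normalization Constant Estimator)** Under Assumptions GE and H, $\hat\theta_n-\theta=O(n^{-\alpha})$ a.s. whenever $0<\alpha<\min(1/2,\,1-1/p)$.

Together they give the main result.

**Theorem 4 (Relative Stability of the Estimated Error)** Under Assumptions GE and H, if $P_\pi(A)>0$, then
$$\hat I_n/I_n\to1\quad\text{a.s.}$$

**Remarks:** (i) If $P_\pi(A)=0$, then $\hat I_n=I_n$ for every $n$, and there is nothing to prove.

(ii) The estimators, bandwidth and conclusion are those of Yu's Theorem 4. Condition (H1) is not listed there, but is invoked in the proof of Yu's Theorem 3. Conditions (H2) and (H3) follow from Yu's moment condition of order $p>2$ in the form that Yoshihara's theorem requires, namely for $H$ and uniformly in the lag. We do not need Yu's assumptions that $\pi$ is twice continuously differentiable, that $h$ has second moments, or that $A$ is compact.

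## 3 EXAMPLES: THE ROLE OF THE ASSUMPTIONS

**Centering cannot be omitted**

Take iid observations from a smooth density supported in a closed ball $A$ of diameter $\sigma$, and a kernel $K\ge0$ supported in $[2,3]$. Every printed hypothesis of Yu's Theorem 4 holds. But $\hat\theta_n=0$, so $\hat I_n=\int_A\hat\pi_n\ge1-I_n$. For iid data and a nonnegative kernel, $I_n\to0$ a.s. whenever $b_n\to0$ and $nb_n^d\to\infty$ (Devroye 1983). Hence $\hat I_n/I_n\to\infty$.

**The order of the moments**

**Proposition 5** (a) If $g>0$ a.e., then (H1) holds. If also $E|H(X,Y)|^p<\infty$ for some $p>5/3$, then all of Assumption H holds.

(b) If $\pi$ is continuously differentiable on $R^d$ and $EH(X,Y)^2<\infty$, then $H(X,Y)=0$ a.s.

By (a), a positive target needs no condition on lagged pairs. By (b), the original requirement $p>2$ is incompatible with centering for a smooth target, however the condition on lagged pairs is read. Allowing $p<2$ is therefore what makes Theorem 4 applicable to smooth targets.

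**A bimodal target**

Yu's simulations use the equal mixture of $N((0,0),I)$ and $N((5,5),I)$, a Gaussian kernel, and $\sigma=0.8$. By convexity,
$$E|H(X,Y)|^p\le\theta^p\int(h_\sigma^p*\pi)\,\pi^{1-p}.$$
Here $h_\sigma^p*\pi$ is a multiple of a mixture of two normal densities with covariance $(1+\sigma^2/p)I$, and $\pi(x)^{1-p}\le Ce^{(p-1)|x|^2/2}$. The integral is finite if $(p-1)(1+\sigma^2/p)<1$, which holds for $p=1.7$. So Theorem 4 applies to every stationary sampler for this target that satisfies GE.

## 4 CONCLUDING REMARKS

Theorem 4 requires only the orders of magnitude of two errors, and this is why the proof can avoid both a limit distribution and a bias expansion. It also needs no joint densities, so repeated states, as in a Metropolis sampler, cause no difficulty. Like the original theorem, ours concerns a deterministic bandwidth. We make no claim about data-driven bandwidths or about Yu's separate statements on asymptotic normality.

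## APPENDIX: PROOFS

We use two inequalities for independent variables.

**(I)** (McDiarmid 1989) If $Z$ is a function of $k$ independent variables, and changing any one of them changes $Z$ by at most $a$, then $P(|Z-EZ|\ge t)\le2\exp(-2t^2/(ka^2))$ for $t>0$.

**(II)** (Doob's maximal inequality with von Bahr and Esseen 1965) If $Z_1,Z_2,\dots$ are iid with mean zero and $1<p\le2$, then $E\max_{k\le N}|Z_1+\dots+Z_k|\le C_p(NE|Z_1|^p)^{1/p}$.

The letters $c,C$ denote positive constants that do not depend on the sample size. Put $\ell_n=\lceil\log^2n\rceil$. Under GE, $\beta(\ell_n)$ tends to zero faster than any power of $n$.

**Proof of Lemma 1:** Condition on $X_{t_0},\dots,X_{t_{k-1}}$ and replace $X_{t_k}$ by an independent $\xi_k$. By the Markov property, this changes the mean of $F$ by at most $\beta(t_k-t_{k-1})$. Integrate out $\xi_k$ and repeat. $\square$

**Proof of Theorem 2:** Fix a step $s$. Given $X_0,X_s,X_{2s},\dots$, the stretches between these times are independent, and the law of each depends only on its two endpoints. Any probability kernel into a Euclidean space can be sampled as a measurable function of its argument and a uniform variable (Kallenberg 2002, Lemma 3.22). In computing distributions we may therefore assume that
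$$(X_i)_{(j-1)s<i<js}=\Phi_s(X_{(j-1)s},X_{js},U_j),\qquad j\ge1,\tag{1}$$
where the $U_j$ are iid uniform and independent of $(X_{js})_{j\ge0}$. We apply this with two values of $s$.

*Concentration.* Take $s=\ell=\ell_n$ and $J=\lceil n/\ell\rceil$. By (1), $I_n$ is a function of $X_0,X_\ell,\dots,X_{J\ell},U_1,\dots,U_J$ with values in $[0,\kappa+1]$. Changing one argument changes at most $2\ell$ observations, and so changes $I_n$ by at most $4\kappa\ell/n$.

Let $\tilde I_n$ be the same function with $X_0,X_\ell,\dots,X_{J\ell}$ replaced by iid variables with density $\pi$, independent of the $U_j$. By (I),
$$P(|\tilde I_n-E\tilde I_n|\ge\ell/\sqrt n)\le2e^{-c\ell}.$$
Lemma 1 then gives
$$P(|I_n-E\tilde I_n|\ge\ell/\sqrt n)\le2e^{-c\ell}+J\beta(\ell),\qquad |EI_n-E\tilde I_n|\le(\kappa+1)J\beta(\ell).$$
These probabilities are summable in $n$, so the Borel–Cantelli lemma proves the first assertion.

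*Lower bound.* Put $\eta=P_\pi(A)/4$. Choose $L$ with $\int_{|x|>L}|h|\le\eta$. Then choose $\delta>0$ so that every set of Lebesgue measure at most $\delta(2L)^d$ has $P_\pi$-measure at most $\eta$. Write
$$b=b_n,\qquad m=\lfloor\delta b^{-d}\rfloor,\qquad k=\lfloor n/m\rfloor.$$
Both $m$ and $k$ tend to infinity.

Take $s=m$ in (1), and replace $U_1,\dots,U_k$ by independent copies $U_1',\dots,U_k'$. This gives a second chain $(X_i')$ with the same law. The two kernel estimators differ by $n^{-1}\sum_{j\le k}D_j$, where
$$D_j(x)=\sum_{(j-1)m<i<jm}\big[h_b(x-X_i)-h_b(x-X_i')\big].$$
The $D_j$ are identically distributed, and exchanging $U_j$ with $U_j'$ changes the sign of $D_j$ alone. Let $\varepsilon_j$ be iid fair signs, independent of everything else. For each $x$, this symmetry and Jensen's inequality given the signs yield
$$E\Big|\sum_jD_j(x)\Big|=E\Big|\sum_j\varepsilon_j|D_j(x)|\Big|\ge E\Big|\sum_j\varepsilon_j\Big|\cdot E|D_1(x)|\ge\sqrt{k/3}\;E|D_1(x)|.$$
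The last step is Hölder's inequality, since $\sum_j\varepsilon_j$ has second moment $k$ and fourth moment at most $3k^2$. Integrating over $A$ and using the triangle inequality, we get
$$2n\,EI_n\ge\sqrt{k/3}\;E\int_A|D_1|.\tag{2}$$

Let $V$ be the union of the balls of radius $Lb$ around $X_1',\dots,X_{m-1}'$. Its volume is at most $\delta(2L)^d$, so $P_\pi(V)\le\eta$. We bound $\int_A|D_1|$ from below by $\int_{A\setminus V}D_1$, term by term. By the choice of $L$, each primed term contributes at most $\eta$ in absolute value.

The unprimed term $\int_{A\setminus V}h_b(x-X_i)\,dx$ lies in $[-\kappa,\kappa]$, and $V$ depends only on $X_0,X_m,U_1'$. If $X_0,X_i,X_m$ were independent, the mean of this term would be
$$E\int_{A\setminus V}h_b*\pi\ \ge\ 3\eta-\|h_b*\pi-\pi\|_1.$$
By Lemma 1, its actual mean differs from that mean by at most $2\kappa(\beta(i)+\beta(m-i))$. Since $h_b$ is an approximate identity, $\|h_b*\pi-\pi\|_1\to0$. Summing over $0<i<m$ gives, for large $n$,
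$$E\int_A|D_1|\ge(m-1)(2\eta-o(1))-4\kappa\sum_{i\ge1}\beta(i)\ge\eta m.$$
Now (2) yields $EI_n\ge c\sqrt{m/n}$, and $m/n$ is of exact order $n^{-4/(d+4)}$. $\square$

**Proof of Theorem 3:** We may assume $p\le2$. Group the terms of the U-statistic by lag:
$$T_n:=\binom n2(\hat\theta_n-\theta)=\sum_{r=1}^{n-1}\sum_{i=1}^{n-r}G_{i,r},\qquad G_{i,r}=H(X_i,X_{i+r})-\theta.$$
Fix $N$, and put $\ell=\ell_N$ and $t=N^{2-\alpha}$. We bound $\max_{n\le N}|T_n|$.

The lags $r<\ell$ contribute at most $R=\sum_{r<\ell}\sum_{i\le N}|G_{i,r}|$. By (H3) and subadditivity of $u\mapsto u^{2/3}$, we have $ER^{2/3}\le CN\ell$.

For each lag $\ell\le r<N$, color $i=1,\dots,N-r$ in increasing order. Give $i$ a color different from that of every $i'<i$ with $i-i'<\ell$ or $|i-i'-r|<\ell$. Fewer than $3\ell$ colors are forbidden, so $3\ell$ colors suffice. Within one color class, all the times $i$ and $i+r$ are at least $\ell$ apart from one another.

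Let $W$ be the largest absolute partial sum of the $G_{i,r}$ along one class. If the observations at these times were independent, the summands would be iid and, by (H1), centered. Thus (H2), (II) and Lemma 1 give
$$E\min(W/t,1)\le CN^{1/p}/t+N\beta(\ell).$$

There are at most $3N\ell$ classes in all, and $\max_{n\le N}|T_n|\le R+\sum W$. Also, $\sum W\ge t$ implies $\sum\min(W/t,1)\ge1$. Markov's inequality therefore gives
$$P\Big(\max_{n\le N}|T_n|\ge2t\Big)\le C\ell\Big(N^{(2\alpha-1)/3}+N^{\alpha-1+1/p}+N^2\beta(\ell)\Big).$$
The right side is summable over $N=2,4,8,\dots$. Apply the Borel–Cantelli lemma, and for each $n$ take the power of two with $n\le N<2n$. This gives $T_n=O(n^{2-\alpha})$ a.s. $\square$

**Proof of Theorem 4:** Since $2/(d+4)<1/2$, Theorem 2 gives $\liminf n^{2/(d+4)}I_n>0$ a.s. The bound on $p$ in (H2) says that $1-1/p>2/(d+4)$, so Theorem 3 applies with some $\alpha>2/(d+4)$. By the triangle inequality,
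$$|\hat I_n-I_n|\le|\hat\theta_n-\theta|\int_Ag=O(n^{-\alpha})=o(I_n)\quad\text{a.s.}\qquad\square$$

**Proof of Proposition 5:** (a) Since $\pi/g=\theta$ a.e.,
$$EH(X,Y)=\theta\iint h_\sigma(x-y)\pi(y)\,dx\,dy=\theta.$$
Condition (H2) holds because $(d+4)/(d+2)\le5/3$. For $u,v>0$ we have $uv(1/u+1/v)^{5/3}\ge\max(u,v)^{1/3}$. Therefore
$$\infty>E|H(X,Y)|^{5/3}\ge(\theta/2)^{5/3}\int|h_\sigma|^{5/3}\int\pi^{1/3}.$$
As $h$ is bounded, $E|H(X_0,X_j)|^{2/3}\le CE\pi(X_0)^{-2/3}=C\int\pi^{1/3}$ for every $j$. This proves (H3).

(b) Write $x=(s,u)$ and $y=(s+\tau,v)$, with $s,\tau\in R$ and $u,v\in R^{d-1}$. Put $f_1(s)=\pi(s,u)$ and $f_2(s)=\pi(s+\tau,v)$. By Fubini's theorem, for almost every $(\tau,u,v)$ with $h_\sigma(x-y)\ne0$,
$$\int_{\{f_1f_2>0\}}\Big(\frac{f_1}{f_2}+\frac{f_2}{f_1}\Big)ds<\infty.$$
For fixed $u,v$, discard the countably many $\tau$ for which component intervals of $\{f_1>0\}$ and $\{f_2>0\}$ share a finite endpoint.

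Suppose $\{f_1f_2>0\}$ is nonempty. Its components are bounded, because the integrand is at least 2. At an endpoint $s_0$ of a component, exactly one of $f_1,f_2$ vanishes, and that function is $O(|s-s_0|)$. The integral then diverges, a contradiction. Hence $h_\sigma(x-y)\pi(x)\pi(y)=0$ a.e. $\square$

## References

[1] Cowles, M. K. and Carlin, B. P. (1996), "Markov Chain Monte Carlo Convergence Diagnostics: A Comparative Review," *Journal of the American Statistical Association*, 91, 883-904.

[2] Dedecker, J. and Gouëzel, S. (2015), "Subgaussian Concentration Inequalities for Geometrically Ergodic Markov Chains," *Electronic Communications in Probability*, 20; arXiv:1412.1794.

[3] Dehling, H. and Sharipov, O. Sh. (2009), "Marcinkiewicz–Zygmund Strong Laws for U-Statistics of Weakly Dependent Observations," *Statistics and Probability Letters*, 79, 2028-2036.

[4] Devroye, L. (1983), "The Equivalence of Weak, Strong and Complete Convergence in $L_1$ for Kernel Density Estimates," *The Annals of Statistics*, 11, 896-904.

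[5] Devroye, L. (1988), "The Kernel Estimate Is Relatively Stable," *Probability Theory and Related Fields*, 77, 521-536.

[6] Devroye, L. and Györfi, L. (1985), *Nonparametric Density Estimation: The $L_1$ View*, New York: Wiley.

[7] Giraudo, D. (2023), "Functional Central Limit Theorem and Marcinkiewicz Strong Law of Large Numbers for Hilbert-Valued U-Statistics of Absolutely Regular Data," arXiv:2311.05202.

[8] Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13-30.

[9] Janson, S. (2004), "Large Deviations for Sums of Partly Dependent Random Variables," *Random Structures and Algorithms*, 24, 234-248.

[10] Kallenberg, O. (2002), *Foundations of Modern Probability*, 2nd ed., New York: Springer.

[11] McDiarmid, C. (1989), "On the Method of Bounded Differences," in *Surveys in Combinatorics, 1989*, Cambridge: Cambridge University Press, 148-188.

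[12] von Bahr, B. and Esseen, C.-G. (1965), "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *The Annals of Mathematical Statistics*, 36, 299-303.

[13] Yoshihara, K. (1976), "Limiting Behavior of U-Statistics for Stationary, Absolutely Regular Processes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35, 237-252.

[14] Yu, B. (1993), "Density Estimation in the $L^\infty$ Norm for Dependent Data with Applications to the Gibbs Sampler," *The Annals of Statistics*, 21, 711-735.

[15] Yu, B. (1994), "Estimating $L^1$ Error of Kernel Estimator: Monitoring Convergence of Markov Samplers," Technical Report 409, Department of Statistics, University of California, Berkeley.
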